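\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}_p(\sigma)}
\newcommand{\cC}{\mathcal{C}}

\title{The optimal cost of stopping rules with limited regeneration for Monte Carlo methods of martingale difference type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Wu and Kawai estimate the common conditional mean of a simulated sequence by a stopping rule that regenerates part of the run, under unconditional moment conditions. We determine the cost of a finite-sample guarantee in this setting. Suppose that the centered terms have $L^p$ norm at most a known $\sigma$, where $p\ge2$, and that a rule sees only the simulated values and regenerates at most $r$ times. With $\kappa=(r+1)(p-1)$, the minimax expected number of samples for precision $\epsilon<\sigma$ and error probability $\delta$ is
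\[
(1+o(1))\,\kappa\,(\sigma/\epsilon)^{p/(p-1)}\,(2\delta)^{-1/\kappa}
\]
as $\delta\to0$ with the other parameters fixed. The lower bound holds on every sequence in the class, and an unbiased rule attains it. For all $r$, $\epsilon<\sigma$ and $\delta\le1/4$, we also determine the cost up to a factor depending only on $p$. Only regenerations from the initial state improve the exponent of $\delta$.
\end{abstract}

\section{Introduction}

A Monte Carlo stopping rule is meant to deliver an estimate within $\epsilon$ of the mean with probability $1-\delta$, using as few samples as possible. The classical theory justifies such rules as $\epsilon\to0$ for a fixed underlying law \cite{CR,GW}; see \cite{BGY} for a recent extension and \cite{review} for a survey. A guarantee at given $\epsilon$ and $\delta$ needs prior information \cite{BS}, such as a bound on the variance or the kurtosis \cite{HJLO}. For iid samples of variance at most $\sigma^2$, the optimal cost is of order $(\sigma/\epsilon)^2\log(1/\delta)$ \cite{Catoni,JVV,LV}, as the central limit theorem suggests. The logarithmic dependence on $\delta$ persists for sequences with a common conditional mean, provided that the samples \cite{GNP} or their conditional variances \cite{WR} are bounded almost surely.

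The framework of Wu and Kawai \cite{WK} differs from those in two ways. First, its bounds on the variance and the fourth moment are \emph{unconditional}, which admits examples, such as ARCH sequences, whose conditional variances are unbounded. Second, the experimenter may return to a past state and \emph{regenerate} the run from there. Wu and Kawai do so once, to remove the bias caused by stopping. Their validation of the error probability is asymptotic, and they propose the improvement of the finite-sample behavior as a direction for further work.

We determine how far such an improvement can go, over all stopping criteria and all outputs. The answer is governed by the number $r$ of regenerations. Under a known bound $\sigma^2$ on the unconditional variances, the optimal expected cost as $\delta\to0$ is asymptotic to
\[
\frac{\sigma^2}{2\epsilon^2\delta}\quad(r=0),\qquad
\frac{\sqrt2\,\sigma^2}{\epsilon^2\sqrt\delta}\quad(r=1),\qquad
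\frac{(r+1)\,\sigma^2}{\epsilon^2(2\delta)^{1/(r+1)}}\quad(r\text{ fixed}).
\]
We find the exact constant for every moment order $p\ge2$, with $\sigma/\epsilon$ fixed if $p>2$ (Theorems \ref{thm:lower} and \ref{thm:sharp}). We also find the order of the cost uniformly in $r$, $\epsilon<\sigma$ and $\delta\le1/4$ (Theorem \ref{thm:order}). The gain in the exponent requires regeneration from the initial state, so it is not available by regenerating a later batch as in \cite{WK}. It also relies on sequential stopping: for $p=2$, a fixed budget needs $2r$ regenerations to reach the exponent that a stopping rule reaches with $r$ (Proposition \ref{prop:fixed}).

The closest earlier results concern particular estimators. Lesigne and Voln\'y \cite{LeV} showed that the mean of $n$ martingale differences bounded in $L^p$ deviates by a fixed amount with probability $O(n^{-p/2})$, and that this order is optimal. This gives a cost of order $\delta^{-2/p}$, which the median of $r+1$ independent runs \cite{JVV} reduces to $\delta^{-2/(p\lceil(r+1)/2\rceil)}$. Our order $\delta^{-1/((r+1)(p-1))}$ is strictly better unless $p=2$ and $r=0$. In that case the upper bound, with its constant $1/2$, follows from Huber's smoothed Chebyshev inequality \cite{Huber}, and we show that it is asymptotically optimal among all rules. We know of no earlier lower bound in terms of the number of regenerations. Running independent paths until they agree is an old practice \cite{GR}, and the gain from postponing a doubtful decision has a counterpart in coding with decision feedback \cite{Forney}.

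Sections \ref{sec:prelim} and \ref{sec:problem} define the sequences and the rules. Section \ref{sec:rules} states the lower bounds and gives rules that attain them. Section \ref{sec:num} evaluates the bounds at practical error levels, and Section \ref{sec:concl} lists the remaining questions. All proofs are in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $x_+=\max\{x,0\}$, $x_-=(-x)_+$, and $\|\cdot\|_p$ for the $L^p$ norm. A \emph{source} is a sequence
\[
X_k=f_k(U_1,\dots,U_k),\qquad k\in\mathbb N,
\]
where the functions $f_k$ are measurable and the seeds $U_k$ are iid uniform on $(0,1)$. One seed may be split into several independent uniform variables. We write $\E_k$ for the conditional expectation given $U_1,\dots,U_k$. The constants $p\ge2$ and $\sigma>0$ are known to the experimenter.

\begin{assumption}\label{ass}
There is an unknown $\mu\in\mathbb R$ such that $\E_{k-1}[X_k]=\mu$ and $\|X_k-\mu\|_p\le\sigma$ for all $k\in\mathbb N$.
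\end{assumption}

Let $\cS$ be the class of sources satisfying Assumption \ref{ass}. The first condition is \cite[Assumption 2.1]{WK}. The second is a quantitative form of the variance bound in \cite[Assumption 4.1]{WK} when $p=2$, and of the fourth-moment bound in \cite[Theorem 4.6]{WK} when $p=4$.

\begin{example}
The following settings from \cite{WK} are covered with $p=2$.

(a) An iid sequence with variance at most $\sigma^2$.

(b) The ARCH(1) sequence $X_k=(\beta+\alpha X_{k-1}^2)^{1/2}V_k$, with $X_0=0$, $\alpha\in(0,1)$, $\beta>0$ and standardized iid innovations $V_k$. Here $\sigma^2=\beta/(1-\alpha)$.

(c) Adaptive importance sampling or control variates, if at each step the estimator variance, averaged over the random parameter, is at most $\sigma^2$.
\end{example}

\section{Problem formulation}\label{sec:problem}

A simulation with regeneration is a rooted tree, whose root is the initial state. Every other node carries a fresh seed. The value of a node at depth $k$ is $f_k$ evaluated at the seeds on the path from the root to that node.

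A \emph{rule} starts from the root alone. At each step it either adds a child to an existing node and observes its value, or stops and returns a number $T$. Its decisions are measurable functions of the values observed so far and of its own independent randomization. It has no access to the seeds or to the functions $f_k$. Its \emph{cost} $N$ is the total number of nodes added.

Adding a child to a node that already has one is a \emph{regeneration}. A regeneration at the root is a \emph{restart}. Extending any leaf is not a regeneration, so a rule may keep several branches and alternate between them. The scheme of \cite{WK} makes one regeneration, at the beginning of its stopping batch.

Throughout, $0<\epsilon<\sigma$ and $0<\delta\le1/4$. We call a rule \emph{reliable} if, on every source in $\cS$, it stops almost surely and
\[
\PP(|T-\mu|>\epsilon)\le\delta .
\]
The quantity of interest is the minimax cost
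\[
\cC_r:=\inf\Big\{\sup_{\cS}\E[N]:\ \text{reliable rules making at most $r$ regenerations}\Big\}.
\]
We reserve the notation
\[
K:=r+1,\qquad \kappa:=K(p-1),\qquad q:=\frac p{p-1},\qquad \lambda:=\frac\sigma\epsilon,\qquad
\Lambda:=\kappa\lambda^q(2\delta)^{-1/\kappa}.
\]

\section{The stopping rules}\label{sec:rules}

\subsection{A lower bound for all rules}

\begin{theorem}\label{thm:lower}
Consider a reliable rule, and let $\gamma\in(0,1/2]$.

\noindent (i) If the rule makes at most $r$ regenerations, then on every constant source
\begin{equation}\label{eq:lower}
\E[N]\ \ge\ \Lambda-\kappa\lambda^q=\kappa\lambda^q\big((2\delta)^{-1/\kappa}-1\big),
\end{equation}
and on every source in $\cS$ we have $\E[N]\ge(1-\gamma)^q(\Lambda-\kappa\lambda^q\gamma^{-q})$.

\noindent (ii) Suppose that the rule makes at most $r$ restarts and any number of other regenerations. If $(2\delta)^{-1/\kappa}\ge e\gamma^{-q}$, then $\E[N]\ge e^{-1}(1-\gamma)^q\Lambda$ on every source in $\cS$.
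\end{theorem}

Letting $\delta\to0$ and then $\gamma\to0$ in Part (i) shows that a reliable rule pays $(1-o(1))\Lambda$ on every source, even an iid Gaussian one. The proof constructs sources with a shifted mean that copy the given source until a random time, and then compensate by one large jump. Martingales of this drift-and-jump shape are familiar as extremal cases of one-sided inequalities \cite{DS,Marshall}. Because the moment bound is unconditional, jumps can be made rarer as the copying becomes less likely. The probability of copying $n$ steps then decays only like $n^{1-p}$.

The proof uses reliability only on sources that are iid fair coin tosses from a deterministic time on. Hence the bounds are unaffected if one adds limit conditions of the kind used in \cite{WK}, such as the Lindeberg condition or convergence of the conditional batch variances.

The scheme of \cite{WK} makes no restart unless it stops at the first batch. By Part (ii), any reliable variant that never restarts has cost at least of order $\delta^{-1/(p-1)}$ as $\delta\to0$. This holds whatever variance estimate, Berry--Esseen correction or output it uses. It does not conflict with \cite{WK}, where the error probability is validated for a fixed source and fixed $\delta$.

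\subsection{A rule attaining the exact constant}

Our rules run $K$ independent paths from the root. When $p>2$, they also check that each path has not been too erratic. Given $\eta\in(0,1/4]$, $n\in\mathbb N$ and $u\ge1$, put $\rho:=\eta\epsilon n/(4u)$ and $\bar X_n:=n^{-1}\sum_{k\le n}X_k$. For $p>2$, a path is \emph{$(n,u)$-quiet} if
\begin{equation}\label{eq:quiet}
\max_{k\le n}|X_k-\bar X_n|\le\rho/2\qquad\text{and}\qquad\sum_{k\le n}(X_k-\bar X_n)^2\le4u\rho^2 .
\end{equation}
For $p=2$, every path is declared quiet.

\begin{algo}\label{alg}
Fix $\zeta>0$ and $\eta\in(0,1/4]$ with $1/\eta\in\mathbb N$. Put
\[
n_0:=\lceil(1+\zeta)\Lambda/K\rceil,\qquad n_t:=\eta^{-t}n_0,\qquad J:=\min\{t\ge0:n_t\ge\lambda^2\delta^{-2}\}.
\]
\begin{enumerate}
\item At stage $t=0,1,\dots$, extend $K$ independent paths from the root to length $n_t$. Let $\mu_i(t)$ be the mean of the $i$th path, and let $\bar\mu(t)$ be the average of these $K$ means.
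\item Stage $t$ \emph{passes} if all paths are $(n_t,p\log n_t)$-quiet and $\max_i\mu_i(t)-\min_i\mu_i(t)\le\eta\epsilon$. Stop at the first stage $\tau$ that passes or equals $J$.
\item Put $c:=(1-3\eta)/(1-\eta)$ and $h:=\min\{1,\eta^3\delta n_0/\lambda^2\}$. Independently draw $\xi\sim\mathrm{Bernoulli}(h)$ and a symmetric variable $Z$ with $\PP(|Z|>x)=(1-x)^{pK}$ for $x\in[0,1]$. Return
\[
T:=\bar\mu(\tau)+c\epsilon Z+\frac\xi h\big(\bar\mu(0)-\bar\mu(\tau)\big).
\]
\end{enumerate}
\end{algo}

The term $c\epsilon Z$ adapts the smoothing idea of \cite{Huber} and accounts for the factor $2$ in $(2\delta)^{-1/\kappa}$. The last term is the standard device of a rare, reweighted correction (see, for instance, \cite{Kamath}). Its only purpose is to make the output unbiased.

\begin{theorem}\label{thm:sharp}
Fix $p\ge2$, $r$, $\lambda>1$ and $\zeta>0$. There are $\eta$ and $\delta_0>0$ such that, for $\delta\le\delta_0$, Algorithm \ref{alg} is reliable and satisfies $\E[T]=\mu$ and $\E[N]\le(1+2\zeta)\Lambda$ on every source in $\cS$. Consequently,
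\begin{equation}\label{eq:sharp}
\cC_r\sim\kappa\,\lambda^q\,(2\delta)^{-1/\kappa},\qquad\delta\to0 .
\end{equation}
If $p=2$, then $\eta$ and $\delta_0$ do not depend on $\lambda$, and \eqref{eq:sharp} is uniform in $\lambda>1$. If $p=2$ and $r\le1$, then also $\|T-\mu\|_2\le(1+6\eta^{-3/2})\epsilon$.
\end{theorem}

In the other cases the variance of $T$ is finite, but we do not claim that it is of order $\epsilon^2$. For $p=4$ and $r=1$, which correspond to the empirical rule of \cite{WK}, the optimal cost is asymptotic to $6(\sigma/\epsilon)^{4/3}(2\delta)^{-1/6}$.

\subsection{The non-asymptotic regime}

Outside the regime of Theorem \ref{thm:sharp}, the cost of estimating a Gaussian mean may dominate. Up to a constant factor, this is the only other obstruction.

\begin{theorem}\label{thm:order}
There is a constant $C_p$, depending only on $p\ge2$, such that for all $r\ge0$, $\epsilon<\sigma$ and $\delta\le1/4$,
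\[
\frac1{C_p}\ \le\ \frac{\cC_r}{\lambda^2\log(1/\delta)+\kappa\lambda^q\big((2\delta)^{-1/\kappa}-1\big)}\ \le\ C_p .
\]
\end{theorem}

The rule behind the upper bound lets each path continue until it is quiet, and requires agreement among most of the paths rather than all of them. The theorem tells us how many regenerations are needed to guarantee the order of cost suggested by the normal approximation.

\begin{corollary}\label{cor}
Fix $A\ge(1+e)C_p$. Up to factors depending only on $p$ and $A$, the least value of $r+1$ for which $\cC_r\le A\lambda^2\log(1/\delta)$ is
\[
1+\frac{\log(1/\delta)}{1+(p-2)\log\lambda}.
\]
\end{corollary}

Finally, the exponent in \eqref{eq:sharp} cannot in general be reached with a budget fixed in advance.

\begin{proposition}\label{prop:fixed}
Let $p=2$, and let $\delta$ be small enough in terms of $r$. Up to factors depending only on $r$, the least $n$ for which some reliable rule with at most $r$ regenerations always satisfies $N\le n$ is $\lambda^2\delta^{-1/\lceil(r+1)/2\rceil}$.
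\end{proposition}

Thus one regeneration leaves the exponent unchanged under a fixed budget, but halves it for a stopping rule. Two paths that disagree reveal that one of them is wrong, and a stopping rule can then sample further to find out which.

\section{Numerical illustrations}\label{sec:num}

Table \ref{tab} evaluates \eqref{eq:lower} for $p=2$; no simulation is involved. Its last column gives the sample size suggested by the normal approximation at variance $\sigma^2$, where $z$ is the upper $\delta/2$ standard normal quantile.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\toprule
$\delta$ & $r=0$ & $r=1$ & $r=2$ & $r=5$ & $z^2$\\
\midrule
$10^{-2}$ & 49 & 12.1 & 8.0 & 5.5 & 6.63\\
$10^{-3}$ & 499 & 42.7 & 20.8 & 10.9 & 10.83\\
$10^{-6}$ & 499999 & 1412.2 & 235.1 & 47.4 & 23.93\\
\bottomrule
\end{tabular}
\caption{Lower bounds on $\cC_r$ in units of $\sigma^2/\epsilon^2$, rounded down.}\label{tab}
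\end{table}

At $\delta=10^{-3}$, the smallest level examined in \cite{WK}, no reliable rule with fewer than six regenerations has worst-case cost $z^2\sigma^2/\epsilon^2$ or less. The column $r=0$ is nearly exact, since \cite[Lemma 9]{Huber} gives $\cC_0\le\lceil\lambda^2/(2\delta)\rceil$.

\section{Concluding remarks}\label{sec:concl}

Under unconditional moment bounds, a single run can be misleading for a long time with polynomially small probability. Regeneration, introduced in \cite{WK} to remove bias, therefore also determines the cost of confidence. Our results assume that $\sigma$ is known and that only the simulated values are observed. Knowledge of the structure of a particular simulator may reduce the cost. The lower-order terms of Algorithm \ref{alg} have not been tuned for moderate $\delta$.

Two constants remain undetermined. One is the leading constant when the two terms in Theorem \ref{thm:order} are comparable. The other is the factor $e^{-1}$ in Theorem \ref{thm:lower} (ii): we do not know how much of this saving regenerations away from the root can realize.

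\section{Proofs}\label{sec:proofs}

We begin with the lower bound.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a source $X\in\cS$ with mean $\mu$. We may assume $\E[N]<\infty$ on $X$. Take $a>\epsilon$, $\sigma_1>0$ and $w\ge1$ such that
\begin{equation}\label{eq:admissible}
b:=(a/\sigma_1)^q\le w,\qquad \sigma_1+w^{-1/q}\sup_k\|X_k-\mu\|_p\le\sigma .
\end{equation}
For $k\ge0$, define $s_k$ by one of the two formulas
\begin{equation}\label{eq:survival}
\text{(A)}\quad s_k=\Big(w+\frac{kb}{p-1}\Big)^{1-p},\qquad\qquad
\text{(B)}\quad s_k=w^{1-p}\Big(1+\frac bw\Big)^{-k},
\end{equation}
and put $o_k:=s_{k-1}/s_k-1$ for $k\ge1$.

\smallskip
\emph{Two sources that copy $X$.}
Let $B_0,B_1,\dots$ be independent Bernoulli variables, independent of the seeds of $X$, with $\E[B_0]=s_0$ and $\E[B_k]=1/(1+o_k)$. We include $B_k$ in the $k$th seed, and $B_0$ in the first. Put $I_k:=B_0\cdots B_k$, so that $\E[I_k]=s_k$. Fix $H\in\mathbb N$, and for $k\le H$ define
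\begin{equation}\label{eq:copy}
X_k^\pm:=\mu\pm a+I_{k-1}(X_k-\mu)\pm D_k,\qquad D_k:=aI_{k-1}\Big(\frac{1-B_k}{o_k}-B_k\Big).
\end{equation}
For $k>H$, let $X_k^\pm$ be $\mu\pm a$ plus $\sigma$ times an independent fair sign. The last bracket in \eqref{eq:copy} has mean zero, so $\E_{k-1}[X_k^\pm]=\mu\pm a$. Also, $X_k^\pm=X_k$ whenever $k\le H$ and $I_k=1$.

To check the moment bound, let $v=w+(k-1)b/(p-1)$ in case (A) and $v=w$ in case (B). In both cases $v\ge b$, $s_{k-1}\le v^{1-p}$ and $o_k\ge b/v$, where (A) uses Bernoulli's inequality. Since $(1+o^{1-p})/(1+o)$ decreases in $o$, and $p\ge2$,
\[
\E|D_k|^p=a^ps_{k-1}\frac{1+o_k^{1-p}}{1+o_k}
\le a^pb^{1-p}\,\frac{1+(b/v)^{p-1}}{1+b/v}\le a^pb^{1-p}=\sigma_1^p .
\]
By independence, $\|I_{k-1}(X_k-\mu)\|_p\le w^{-1/q}\|X_k-\mu\|_p$. Hence $X^\pm\in\cS$ by \eqref{eq:admissible}.

\smallskip
\emph{Coupling.}
Run the rule on $X$, $X^+$ and $X^-$ with the same internal randomization, giving the $j$th generated node the same seed in all three runs. Condition on the run on $X$, which produces a tree with $N$ nodes besides the root. Call a node at depth $k\ge2$ \emph{successful} if its variable $B_k$ equals one, and a node at depth one successful if its $B_0B_1$ equals one. The run on $X$ does not use these variables. The nodes are therefore successful independently, with probability $s_k/s_{k-1}$ at depth $k\ge2$ and $s_1$ at depth one. Let $W$ be the product of these probabilities over the tree.

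If $N\le H$ and all nodes are successful, then by induction on the steps the three runs coincide. Their common output cannot be within $\epsilon$ of both $\mu+a$ and $\mu-a$. Reliability on $X^\pm$ gives $\E[W\1(N\le H)]\le2\delta$. Letting $H\to\infty$, we obtain
\begin{equation}\label{eq:W}
\E[W]\le2\delta .
\end{equation}

\smallskip
\emph{Part (i).}
Use (A). Partition the tree into chains by placing the first child of each non-root node in the chain of its parent. A new chain starts only at the first step and at each regeneration. So there are at most $K$ chains, with lengths $N_1,\dots,N_K$ summing to $N$, where zero lengths are allowed.

A chain of length $n$ attached to the root contributes the factor $s_n$ to $W$. One attached at depth $j\ge1$ contributes $s_{j+n}/s_j\ge s_n/s_0\ge s_n$, because $(s_k)$ is log-convex and $s_0\le1$. The arithmetic--geometric mean inequality now gives
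\[
W\ge\prod_{i=1}^Ks_{N_i}\ge(w+bN/\kappa)^{-\kappa}.
\]
By Jensen's inequality and \eqref{eq:W},
\[
\E[N]\ge\frac\kappa b\big((2\delta)^{-1/\kappa}-w\big).
\]
For a constant source take $w=1$ and $\sigma_1=\sigma$. For a general source take $w=\gamma^{-q}$ and $\sigma_1=(1-\gamma)\sigma$. In both cases \eqref{eq:admissible} holds for $a\in(\epsilon,\sigma)$, and the claims follow as $a\downarrow\epsilon$.

\smallskip
\emph{Part (ii).}
Use (B), with $\sigma_1=(1-\gamma)\sigma$, $w=e^{-1}(2\delta)^{-1/\kappa}\ge\gamma^{-q}$ and $a\in(\epsilon,\sigma)$. The root has at most $K$ children, so
\[
W\ge s_0^K(1+b/w)^{-N}\ge2\delta\exp(\kappa-bN/w).
\]
Jensen's inequality and \eqref{eq:W} give $\E[N]\ge\kappa w/b$. Let $a\downarrow\epsilon$.
\end{proof}

For $p>2$, the upper bounds rest on the next inequality, whose constant $c_p:=(p-1)^{p-1}$ is the one needed to match Theorem \ref{thm:lower}. Its proof uses Burkholder's method of special functions \cite{Burkholder}, together with the bound $e^{x-x^2}\le1+x$ for $x\ge-1/2$, familiar from \cite{CMS}.

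\begin{lemma}\label{lem:mart}
Let $Y_1,\dots,Y_n$ be martingale differences in $L^p$. Put $S_k=\sum_{j\le k}Y_j$ and $Q_k=\sum_{j\le k}Y_j^2$. For all $\rho,u>0$,
\[
\E\Big[\Big(|S_n|-\frac{Q_n}{2\rho}-2\rho u\Big)_+^p\,\1\Big(\max_{k\le n}|Y_k|\le\rho\Big)\Big]
\le c_p\sum_{k=1}^n\E|Y_k|^p+2(2p\rho)^pe^{-u}.
\]
\end{lemma}

\begin{proof}
Put $x_0=2p\rho$. Define $G(x)=x^p$ for $x\ge x_0$, and $G(x)=x_0^p\exp(p(x-x_0)/x_0)$ for $x<x_0$. Then $G$ is increasing and continuously differentiable, and $x_+^p\le G(x)\le\max\{x,x_0\}^p$. Its logarithmic derivative $g(x)=p/\max\{x,x_0\}$ is nonincreasing and at most $1/(2\rho)$. For $|y|\le\rho$, concavity of $\log G$ therefore gives
\begin{equation}\label{eq:small}
G\Big(x+y-\frac{y^2}{2\rho}\Big)\le G(x)\exp\big(g(x)y-g(x)^2y^2\big)\le G(x)\big(1+g(x)y\big).
\end{equation}
Next, with $v=G(x)^{1/p}$, we have $G(x)g(x)\le pv^{p-1}$. So for every real $y$,
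\begin{equation}\label{eq:large}
G(x)\big(1+g(x)y\big)\ge v^p-pv^{p-1}y_-\ge-c_p\,y_-^p,
\end{equation}
since the middle expression is minimized over $v\ge0$ at $v=(p-1)y_-$.

Let $V_k=x_0-2\rho u+S_k-Q_k/(2\rho)$ and $M_k=G(V_k)\1(\max_{j\le k}|Y_j|\le\rho)$, so that $M_0=x_0^pe^{-u}$. Using \eqref{eq:small} when $|Y_k|\le\rho$ and \eqref{eq:large} otherwise, we get
\[
M_k\le M_{k-1}+M_{k-1}g(V_{k-1})Y_k+c_p(Y_k)_-^p .
\]
The coefficient of $Y_k$ is bounded and predictable. Hence $\E[M_n]\le x_0^pe^{-u}+c_p\sum_k\E(Y_k)_-^p$. On the event $\{\max_k|Y_k|\le\rho\}$ we have $M_n\ge(S_n-Q_n/(2\rho)-2\rho u)_+^p$. Adding the corresponding bound for the sequence $(-Y_k)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:path}
Let $X\in\cS$, $\eta\in(0,1/4]$, $n\in\mathbb N$ and $u\ge1$. Put $d=(\bar X_n-\mu)/\epsilon$ and
\[
\psi:=\min\big\{((1-\eta)|d|-\eta)_+^p,\,2\big\}\,\1(\text{the path is $(n,u)$-quiet}).
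\]
Then $\E[d^2]\le\lambda^2/n$, and
\begin{align}
\E[\psi]&\le c_p\lambda^pn^{1-p}+C\big(e^{-u}+(\lambda u/n)^p\big),\label{eq:psi}\\
\PP(\text{the path is not $(n,u)$-quiet})&\le C\big((\lambda u)^pn^{1-p}+(\lambda^2u/n)^{p/2}\big).\label{eq:loud}
\end{align}
Here $C$ depends only on $p$ and $\eta$, and $C=0$ if $p=2$.
\end{lemma}

\begin{proof}
Put $Y_k=X_k-\mu$. Orthogonality gives the bound on $\E[d^2]$. This settles the case $p=2$, in which $\psi\le d^2$.

Let $p>2$. Suppose that the path is quiet and that $|\bar X_n-\mu|\le2\eta\rho$. Then $\max_k|Y_k|\le\rho$. Moreover, $Q_n=\sum_k(X_k-\bar X_n)^2+S_n^2/n$, so $Q_n/(2\rho)\le2\rho u+\eta|S_n|$. Therefore
\[
|S_n|-\frac{Q_n}{2\rho}-2\rho u\ \ge\ (1-\eta)|S_n|-4\rho u=\epsilon n\big((1-\eta)|d|-\eta\big).
\]
Since $\|\bar X_n-\mu\|_p\le\sigma$, Lemma \ref{lem:mart} and Markov's inequality give
\[
\E[\psi]\le\frac{c_pn\sigma^p+2(2p\rho)^pe^{-u}}{(\epsilon n)^p}+2\Big(\frac{\sigma}{2\eta\rho}\Big)^p .
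\]
Substituting $\rho=\eta\epsilon n/(4u)$ yields \eqref{eq:psi}.

If \eqref{eq:quiet} fails, then $\max_k|Y_k|>\rho/4$ or $Q_n>4u\rho^2$. The first event has probability at most $n(4\sigma/\rho)^p$. Since $\|Q_n\|_{p/2}\le n\sigma^2$, the second has probability at most $(n\sigma^2/(4u\rho^2))^{p/2}$. This proves \eqref{eq:loud}.
\end{proof}

In the next two proofs, we regard the $K$ independent paths as infinite sequences that the rule reveals gradually. Every stage is then defined whether or not it is reached.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Choose $\eta$, depending only on $p$, $r$ and $\zeta$, so small that
\[
\theta:=\frac{(1+\eta)^K}{(1-3\eta)^{pK}(1-\eta)(1+\zeta)^\kappa}
\]
satisfies $\theta+5K\eta<1$. Let $d_i(t)$ and $\psi_i(t)$ be the variables of Lemma \ref{lem:path} for the $i$th path, with $n=n_t$ and $u=p\log n_t$. Since $n_0\to\infty$ as $\delta\to0$, the lemma shows that for small $\delta$ and all $t$,
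\begin{equation}\label{eq:stage}
\E[\psi_i(t)]\le(1+\eta)c_p\lambda^pn_t^{1-p},\qquad
\PP(\text{path $i$ is not quiet at stage $t$})\le\lambda^2/n_t .
\end{equation}
For $p=2$ this holds without any condition involving $\lambda$. A stage passes if all paths are quiet and all $|d_i(t)|\le\eta/2$. By Chebyshev's inequality,
\begin{equation}\label{eq:fail}
\PP(\text{stage $t$ does not pass})\le\frac{5K\lambda^2}{\eta^2n_t}.
\end{equation}

\smallskip
\emph{Error probability.}
For every real $y$,
\begin{equation}\label{eq:Z}
\PP(Z>1-y)\le\min\{1,\,y_+^{pK}/2\}\le\tfrac12\min\{y_+^p,2\}^K .
\end{equation}
Indeed, the probability equals $y_+^{pK}/2$ for $y\le1$. For $1\le y\le2$ it equals $1-(2-y)^{pK}/2$, which is at most $y^{pK}/2$ by convexity. For $y>2$ the bound is trivial.

Put $\bar d=(\bar\mu(t)-\mu)/\epsilon$. Since $Z$ is symmetric and $|cZ|<1$, the conditional probability of $\{|\bar d+cZ|>1\}$ given the paths is $\PP(Z>1-y)$, evaluated at
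\[
y=\frac{(1-\eta)|\bar d|-2\eta}{1-3\eta}.
\]
If stage $t$ passes, then $|\bar d|\le|d_i(t)|+\eta$ for every $i$, and so $(1-3\eta)y\le(1-\eta)|d_i(t)|-\eta$. By \eqref{eq:Z} and the independence of the paths,
\[
\PP\big(\text{stage $t$ passes},\ |\bar\mu(t)+c\epsilon Z-\mu|>\epsilon\big)
\le\frac{1}{2(1-3\eta)^{pK}}\prod_{i=1}^K\E[\psi_i(t)].
\]
The choice of $n_0$ gives $(c_p\lambda^pn_t^{1-p})^K\le2\delta(1+\zeta)^{-\kappa}\eta^{t\kappa}$. By \eqref{eq:stage}, the sum of the last display over $t\ge0$ is at most $\theta\delta$.

At stage $J$, the event $\{|\bar d+cZ|>1\}$ requires $|\bar d|>1-c\ge2\eta$. This has probability at most $\lambda^2/(4\eta^2n_J)\le\delta^2/(4\eta^2)$. The last term of $T$ vanishes unless $\xi=1$ and $\tau\ge1$, which by \eqref{eq:fail} has probability at most $5K\eta\delta$. Altogether,
\[
\PP(|T-\mu|>\epsilon)\le(\theta+5K\eta)\delta+\frac{\delta^2}{4\eta^2}\le\delta
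\]
for small $\delta$.

\smallskip
\emph{Cost.}
By \eqref{eq:fail},
\[
\E[N]\le Kn_0+K\sum_{t<J}n_{t+1}\frac{5K\lambda^2}{\eta^2n_t}\le(1+\zeta)\Lambda+K+5K^2\eta^{-3}J\lambda^2 .
\]
Here $J=O(\log(1/\delta))$, so the last two terms are $o(\Lambda)$. For $p=2$ this is uniform in $\lambda$, because $n_0\ge\lambda^2$ and $\Lambda=K\lambda^2(2\delta)^{-1/K}$. The rule makes $r$ regenerations and $\zeta$ is arbitrary, so \eqref{eq:sharp} follows from \eqref{eq:lower}.

\smallskip
\emph{Bias and variance.}
Both $\E(\bar\mu(0)-\mu)^2$ and $\E(\bar\mu(\tau)-\mu)^2$ are at most $\sum_t\sigma^2/n_t\le2\sigma^2/n_0$. Hence
\[
\|T-\mu\|_2\le\epsilon+3\epsilon\Big(\frac{2\lambda^2}{hn_0}\Big)^{1/2}<\infty .
\]
The conditional expectation of $T$ given the paths is $\bar\mu(0)$, so $\E[T]=\mu$. If $p=2$ and $K\le2$, then $n_0\ge\lambda^2(2\delta)^{-1/2}$. In that case $\lambda^2/(hn_0)\le2\eta^{-3}$, which gives the last claim.
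\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Here $C$ denotes a constant that depends only on $p$ and may change between occurrences.

\smallskip
\emph{Lower bound.}
In view of \eqref{eq:lower}, it suffices to prove $\cC_r\ge\lambda^2\log(1/\delta)/C$. We use Wald's bound \cite{Wald}: if a sequential test between iid laws $P_0$ and $P_1$ has both error probabilities at most $\delta<1/2$, then
\[
\E_{P_0}[N]\,\mathrm{KL}(P_0\|P_1)\ge(1-2\delta)\log\frac{1-\delta}\delta .
\]
Take the Gaussian laws with means $\pm2\epsilon$ and centered $L^p$ norm $\sigma$. On these sources every new node is an independent sample, wherever it is attached, so the sign of $T$ is such a test. The divergence is $C\lambda^{-2}$, and the right side is at least $\frac14\log(1/\delta)$ for $\delta\le1/4$.

\smallskip
\emph{Estimates from one path.}
Assume first that $K\le\log(1/\delta)$. Take $\eta=1/4$ and
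\[
\ell=\lceil K^{-1}\log_2(1/\delta)\rceil+4,\qquad u_t=A_1(\ell+t),\qquad
n_t=2^t\big\lceil A_2(\lambda^2\ell+\lambda^q2^{\ell/(p-1)})\big\rceil,
\]
with constants $A_1,A_2\ge1$. Then $\lambda^pn_t^{1-p}\le A_2^{1-p}2^{-\ell-(p-1)t}$. Also $n_t\ge2^{(\ell+t)/(p-1)}$, so $u_t^p/n_t\le CA_1^p$.

In Lemma \ref{lem:path}, a quiet path with $|d|>1/2$ has $\psi\ge8^{-p}$. By \eqref{eq:psi}, we can choose first $A_1$ and then $A_2$, depending only on $p$, so that for all $t\ge0$,
\begin{equation}\label{eq:wrong}
\PP\big(\text{the path is $(n_t,u_t)$-quiet},\ |\bar X_{n_t}-\mu|>\epsilon/2\big)\le2^{-\ell-t-1}.
\end{equation}
Let $F_t$ be the event that the path is not $(n_t,u_t)$-quiet. It is empty for $p=2$. For $p>2$, \eqref{eq:loud} gives
\begin{equation}\label{eq:extra}
\sum_{t\ge0}n_{t+1}\PP(F_t)\le Cn_0\sum_{t\ge0}2^t\Big((\ell+t)^p2^{-\ell-(p-1)t}+\big((1+t)2^{-t}\big)^{p/2}\Big)\le Cn_0 .
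\end{equation}
In particular, only finitely many $F_t$ occur, almost surely.

Define the \emph{level-$t$ estimate} of a path as $\bar X_{n_j}$, where $j\ge t$ is the first index at which the path is $(n_j,u_j)$-quiet. Call the estimate \emph{wrong} if it differs from $\mu$ by more than $\epsilon/2$. Summing \eqref{eq:wrong} over $j\ge t$ shows that this has probability at most $2^{-\ell-t}$.

\smallskip
\emph{The rule.}
Put $m=\lceil K(1-1/\ell)\rceil\ge1$. For $t=0,\dots,\ell-1$ in turn, compute the level-$t$ estimates of $K$ independent paths. If some closed interval of length $\epsilon$ contains at least $m$ of them, stop and return the midpoint of the leftmost such interval. If this never happens, return the $\lceil K/2\rceil$th smallest level-$\ell$ estimate.

An error at level $t<\ell$ requires $m$ wrong estimates. By independence, its probability is at most $2^K2^{-(\ell+t)m}\le2^{-(\ell-2)K}2^{-t}$. An error at level $\ell$ requires at least $K/2$ wrong estimates, and has probability at most $2^K2^{-\ell K}$. The total is at most $3\cdot2^{-(\ell-2)K}\le3\cdot4^{-K}\delta\le\delta$.

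\smallskip
\emph{Cost.}
Let $\tau$ be the final level. The rule continues beyond level $t<\ell$ only if more than $K/\ell$ of the level-$t$ estimates are wrong. By Markov's inequality, this has probability at most $\ell2^{-\ell-t}$. As $\ell\ge5$,
\[
\E[n_\tau]\le n_0+\sum_{t<\ell}n_{t+1}\ell2^{-\ell-t}=n_0(1+2\ell^22^{-\ell})\le3n_0 .
\]
The final length of each path is at most $n_\tau+\sum_tn_{t+1}\1(F_t)$. By \eqref{eq:extra},
\[
\E[N]\le CKn_0\le C\big(\lambda^2\log(1/\delta)+K\lambda^q(2\delta)^{-1/\kappa}\big).
\]
This is the required bound, because $K\le\kappa$ and $K\lambda^q\le\lambda^2\log(1/\delta)$.

If $K>\log(1/\delta)$, use only $\lfloor\log(1/\delta)\rfloor\ge1$ paths. Then $\ell$ is bounded by an absolute constant, and the cost is at most $C\lambda^2\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $L=\log(1/(2\delta))$ and $x=L/\kappa$, and note that $\frac12\log(1/\delta)\le L\le\log(1/\delta)$. The right side of \eqref{eq:lower} equals $\lambda^qL(e^x-1)/x$, and $e^{x/2}\le(e^x-1)/x\le e^x$. By \eqref{eq:lower}, the inequality $\cC_r\le A\lambda^2\log(1/\delta)$ implies
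\[
x\le2\log(2A)+2(2-q)\log\lambda .
\]
By Theorem \ref{thm:order}, the same inequality holds whenever $x\le1+(2-q)\log\lambda$. Solve both conditions for the positive integer $K$, using $(p-1)(2-q)=p-2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Put $m=\lceil K/2\rceil$. For the upper bound, take $K$ independent paths of length $n'=\lceil\lambda^2(2^K/\delta)^{1/m}\rceil$, and return the $m$th smallest path mean. An error requires $m$ of the means to deviate by more than $\epsilon$. This has probability at most $2^K(\lambda^2/n')^m\le\delta$.

For the lower bound, consider a reliable rule with $N\le n$. Use \eqref{eq:copy} with choice (B) in \eqref{eq:survival} and
\[
a=3\epsilon,\qquad\sigma_1=\sigma,\qquad b=9/\lambda^2,\qquad w=\max\{9,bn\},\qquad H=n .
\]
Build $X^+$ from the constant source $0$, and $X^-$ from the constant source $a$. Condition \eqref{eq:admissible} holds, so both belong to $\mathcal S_2(\sigma)$, with means $a$ and $0$ respectively. Up to depth $n$, each shows its own mean if $B_0=0$, and shows the mean of the other as long as $I_k=1$.

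Fix the internal randomization of the rule. Feed it the value $0$ throughout the subtrees of the first, third, \dots\ children of the root, and the value $a$ throughout the remaining subtrees. This determines a tree with at most $K$ such subtrees and at most $n$ non-root nodes, together with an output.

Under either source, a subtree showing the true mean is reproduced with probability at least $1-1/w\ge1/2$. There are at most $m$ other subtrees, and they are reproduced if all their nodes are successful. The whole record therefore has probability at least $2^{-K}w^{-m}e^{-bn/w}\ge2^{-K}e^{-1}w^{-m}$ under both sources. The output is not within $\epsilon$ of both $0$ and $a$. Averaging over the randomization gives $2\delta\ge2^{-K}e^{-1}w^{-m}$, that is,
\[
9\max\{1,n/\lambda^2\}\ge(2^{K+1}e\delta)^{-1/m}.
\]
For $\delta$ small in terms of $r$, the right side exceeds $9$, and the claim follows.
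\end{proof}

\end{document}
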